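# Convex Multiplicative Programming with Hidden Factors: $\Theta(\varepsilon^{-1/4})^n$ Evaluations in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a product $f_1(x)\cdots f_q(x)$ of $q\ge2$ convex functions over a convex body in the unit ball of $\mathbb R^n$ when only the product can be evaluated. The factors are assumed to be 1-Lipschitz with values in $[1,2]$ on the body, and their geometric mean is to be minimized within a small relative error $\varepsilon$.

Outcome space methods use the factors separately and confine the nonconvexity to $q$ variables. An example shows that this cannot be achieved from the product alone: on the ball, every randomized method needs $(c\varepsilon^{-1/4})^{n-1}$ evaluations, already for two factors. A randomized cutting method shows that the example is essentially the worst one. For $n\ge\min\{q\ln(1/\varepsilon),\varepsilon^{-3}\}$ it uses at most $(C\varepsilon^{-1/4})^n$ evaluations. Here $c$ and $C$ are absolute constants, and $q$ may be arbitrarily large.

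**Key words.** Multiplicative programming, global optimization, oracle complexity, lower bounds, outer approximation.

## 1. Introduction

Our subject is the convex multiplicative programming problem

$$(MP)\qquad \min\{F(x)=f_1(x)\cdots f_q(x):x\in X\},$$

in which $X\subset\mathbb R^n$ is a convex body and the factors $f_i$ are convex and positive on $X$.

Thoai (1991) introduced one additional variable for each factor and solved a master problem in $\mathbb R^q$ by outer approximation. Related methods were given by Kuno *et al.* (1993) and Benson (1999). Exact minimization is NP-hard even for two linear factors (Matsui (1996)). On the other hand, $F^{1/q}$ is a minimum of weighted sums of the factors. For fixed $q$, a grid of weights therefore reduces approximate minimization to a number of convex programs that does not depend on $n$. For an approximation scheme in the linear case, see Goyal *et al.* (2011).

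All these methods need the factors separately. For instance, each cut that Thoai derives from the objective linearizes a single factor. We ask whether the low dimension of his master problem can still be exploited when $F$ is known to be a product of convex functions but the factors cannot be observed.

Let $X$ be a known convex body in the unit ball $B$ of $\mathbb R^n$. We call $(MP)$ *admissible* if each $f_i$ is convex on $\mathbb R^n$ and, at every point of $X$, has its value in $[1,2]$ and its subgradients in $B$. Put

$$H=\frac1q\ln F,\qquad H^*=\min_XH .$$

A point $x\in X$ is an *$\varepsilon$-solution* if $H(x)\le H^*+\varepsilon$, that is, $F(x)\le e^{q\varepsilon}\min_XF$. Let $N(X,q,\varepsilon)$ be the least number of evaluations of $F$ with which a randomized method finds an $\varepsilon$-solution of every admissible problem with probability at least $2/3$. Other operations are not counted.

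Throughout, $n,q\ge2$, and $\varepsilon>0$ is smaller than a suitable absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. We prove that

$$N(B,q,\varepsilon)\ge(c\,\varepsilon^{-1/4})^{n-1}\tag{1.1}$$

and that, for every $X$,

$$N(X,q,\varepsilon)\le(C\varepsilon^{-1/4})^n\,\min\{(C/\varepsilon)^q,\ 2^{C/\varepsilon^3}\}\,\ln^3(1/\varepsilon).\tag{1.2}$$

Together these give

$$c\,\varepsilon^{-1/4}\le N(B,q,\varepsilon)^{1/n}\le C\varepsilon^{-1/4}\qquad\text{for } n\ge\min\{q\ln(1/\varepsilon),\ \varepsilon^{-3}\}.\tag{1.3}$$

So hiding two factors makes the problem exponential in $n$. In high dimension, hiding any larger number changes the base only by a constant factor. For fixed $n$ and $q\le n+1$, we also show that the exponent of $1/\varepsilon$ lies between $(n+q-3)/4$ and $n/4+q$, for every $X$.

The only earlier upper bound known to us in this model is the generic one. The function $H+|\cdot|^2$ is convex, so one convex program for each point of a $\sqrt\varepsilon$-net suffices. This gives the base $\varepsilon^{-1/2}$, which is optimal for general functions with bounded second derivatives (cf. Nemirovski and Yudin (1983)).

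The closest lower bounds concern the recovery of ridge functions. Fornasier *et al.* (2012) and Mayer *et al.* (2015) hide such a function in a spherical cap, and the latter obtain the exponent $(n-1)/4$ for profiles of smoothness two. Our example realizes their device by convex factors. The main work is (1.2), which shows that no product of convex functions is substantially harder. It rests on two facts:

(a) the first-order data of $H$ at any point yield a valid cut in the space of pairs $(x,S)$, where $x$ is a minimizer and the matrix $S$ takes the place of the unknown factors;

(b) the cuts found by a randomly perturbed local search fall into few classes, so a cut constructed against one pair is likely to remove many others.

We use the proximal point method (cf. Rockafellar (1976)) and the parametrization of Minty (1962), which serves here as the nearest point map does in Dudley (1974). The random elimination is in the spirit of Clarkson (1995), and its analysis resembles that of Russo and Van Roy (2016).

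Section 2 presents the cut and the basic algorithm. Section 3 shows how the cuts are found, and Section 4 proves (1.2). The example, with (1.1) and (1.3), follows in Section 5. Section 6 treats fixed dimension and general feasible sets.

## 2. The Basic Algorithm

We write $\operatorname{av}_i$ for the average over $i=1,\dots,q$, and put $\|s\|^2=\operatorname{av}_is_i^2$ for $s\in\mathbb R^q$. For $y\in X$ let $\ell(y)=(\ln f_i(y))_{i\le q}$ and define the convex function

$$\varphi_y(z)=H(y)+\operatorname{av}_i\Big(\frac{f_i(z)}{f_i(y)}-1\Big).$$

Since $0\le e^s-1-s\le s^2$ for $|s|\le1$, all $y,z\in X$ satisfy

$$H(z)\le\varphi_y(z)\le H(z)+\|\ell(z)-\ell(y)\|^2\le H(z)+|z-y|^2.\tag{2.1}$$

Thus $H+|\cdot|^2$ has a supporting affine minorant at each $y\in X$, and hence is convex on $X$.

Set $\kappa=\varepsilon^3$. We call $(y,g)\in X\times\mathbb R^n$ a *support pair* if

$$g^T(z-y)\le\operatorname{av}_i\Big(\frac{f_i(z)}{f_i(y)}-1\Big)+\kappa\qquad\text{for all }z\in X.\tag{2.2}$$

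By (2.1), a support pair satisfies

$$H(z)\ge H(y)+g^T(z-y)-\|\ell(z)-\ell(y)\|^2-\kappa\qquad\text{for all }z\in X.\tag{2.3}$$

Let $\mathcal S$ be the set of symmetric positive semidefinite $n\times n$ matrices with trace at most $4$ and rank at most $q-1$.

PROPOSITION 1. *If $x^*$ solves $(MP)$, then there is an $S^*\in\mathcal S$ such that every support pair $(y,g)$ satisfies*

$$H(y)-H^*+2g^T(x^*-y)\le(y-x^*)^TS^*(y-x^*)+2\kappa .$$

*Proof.* By (2.1), $x^*$ minimizes $\varphi_{x^*}$ over $X$. Hence there are $a_i\in\partial f_i(x^*)/f_i(x^*)$ whose average $\bar a$ satisfies $\bar a^T(y-x^*)\ge0$ on $X$. Put $b_i=a_i-\bar a$ and $S^*=4\operatorname{av}_ib_ib_i^T$. As $|a_i|\le1$ and $\sum b_i=0$, we have $S^*\in\mathcal S$.

Let $t_i=f_i(y)/f_i(x^*)\in[\frac12,2]$ and $\tau_i=b_i^T(y-x^*)$. Convexity gives $t_i\ge1+\tau_i$, so $t_i\ge1+\sigma_i$ with $\sigma_i=\max\{\tau_i,-\frac12\}$. The function $k(t)=\ln t+2/t-2$ decreases on $(0,2]$. Therefore

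$$k(t_i)\le k(1+\sigma_i)\le-\sigma_i+\frac{2\sigma_i^2}{1+\sigma_i}\le-\tau_i+4\tau_i^2 .$$

By (2.2), the left side of the asserted inequality is at most $\operatorname{av}_ik(t_i)+2\kappa$. Since $\operatorname{av}_i\tau_i=0$, the assertion follows. □

Fix a target value $\beta\in[0,1]$ and define

$$R(x,S;y,g)=H(y)-\beta+2g^T(x-y)-(y-x)^TS(y-x).$$

This quantity can be computed without knowing the factors. The following algorithm either finds a point with $H\le\beta+\varepsilon$, which we call a *success*, or proves that $H^*>\beta$.

ALGORITHM 1.

*Initialization.* Choose a $\kappa$-net $\mathcal C^0\subset X\times\mathcal S$ with $\ln|\mathcal C^0|\le Cn^2\ln(1/\varepsilon)$. Its elements are called *candidates*. Start with $k=0$.

*Iteration k.* If $\mathcal C^k$ is empty, report $H^*>\beta$ and stop. Otherwise draw a candidate uniformly from $\mathcal C^k$ and apply Algorithm 2 below to it.

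*k.1.* If Algorithm 2 ends with a success, stop.

*k.2.* Otherwise it returns a number $\delta$ and a support pair $(y,g)$. Continue with
$$\mathcal C^{k+1}=\{(x,S)\in\mathcal C^k:R(x,S;y,g)<\delta^2\}.$$

We shall see that $\delta^2\ge\varepsilon/80$, that $|g|\le50$, and that the candidate drawn is always removed. So the algorithm is finite. If $H^*\le\beta$, then by Proposition 1 a candidate within distance $\kappa$ of $(x^*,S^*)$ always has $R\le C\kappa<\delta^2$ and is never removed. Hence a report that $H^*>\beta$ is always correct.

## 3. Construction of the Cuts

We use the following consequence of Protasov (1996); see also Nemirovski and Yudin (1983). A continuous convex function on a known convex body in $\mathbb R^n$ can be minimized, up to $\theta\in(0,1)$ times its oscillation, from at most $Cn^3\ln(2/\theta)$ of its values.

PROPOSITION 2. *Let $x,w\in X$, $S\in\mathcal S$, $0<\delta\le1$ and $|p-x|\le1$. Put*

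$$Q(z)=(z-x)^TS(z-x)+\delta|z-p|^2,\qquad\Phi=H+Q.\tag{3.1}$$

*With $Cn^3\ln(1/\varepsilon)$ evaluations of $F$ one can find $y\in X$ such that*

$$\Phi(y)+2|y-w|^2\le\Phi(w)+\kappa\tag{3.2}$$

*and such that $y$ and $g=-\nabla Q(y)-4(y-w)$ form a support pair.*

*Proof.* The function $\Psi=\Phi+2|\cdot-w|^2$ has oscillation at most $C$ on $X$, and $\Psi-|\cdot|^2$ is convex. Let $y^\circ$ be the minimizer of $\Psi$ over $X$. Compute $y\in X$ with $\Psi(y)\le\Psi(y^\circ)+c^2\kappa^2$, where $c\le1$. Then (3.2) holds, and $|y-y^\circ|\le c\kappa$ by strong convexity.

By (2.1), $y^\circ$ also minimizes the convex function $\varphi_{y^\circ}+Q+2|\cdot-w|^2$ over $X$. The optimality condition for this problem is (2.2) without the term $\kappa$, for the pair $y^\circ$ and $-\nabla Q(y^\circ)-4(y^\circ-w)$. Both sides of that inequality are Lipschitz functions of $y^\circ$ with an absolute constant. So (2.2) holds for $(y,g)$ if $c$ is small enough. □

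We call the passage from $w$ to $(y,g)$ a *step* of length $|y-w|$.

ALGORITHM 2.

*Initialization.* Given a candidate $(x,S)$, take $x$ as the current point and start with $j=0$. Stop with a success as soon as a current point has $H\le\beta+\varepsilon$.

*Iteration j.* Put $\delta=2^{-j}$. Draw $p$ uniformly from the ball of radius $\sqrt\delta$ about $x$, and define $\Phi$ by (3.1). Move the current point by successive steps until a step of length at most $\delta^2$ has been made. Let $(y,g)$ be the result of that step.

*j.1.* If $\Phi(y)\ge\beta+20\delta^2$, return $\delta$ and $(y,g)$.

*j.2.* Otherwise go to iteration $j+1$ with current point $y$.

PROPOSITION 3. *Algorithm 2 uses only values $\delta$ with $\delta^2\ge\varepsilon/80$, and at most $Cn^3\varepsilon^{-1}\ln(1/\varepsilon)$ evaluations. If it returns $\delta$ and $(y,g)$, then*

$$\beta\le H(y)\le\beta+97\delta^2,\qquad|g|\le50\delta,\tag{3.3}$$

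$$g=-2S(y-x)-2\delta(y-p)+e\quad\text{with }|e|\le4\delta^2.\tag{3.4}$$

*Moreover, $R(x,S;y',g')\ge\delta^2$ for every $(y',g')\in X\times\mathbb R^n$ with*

$$|y'-y|\le\gamma\delta,\qquad|g'-g|\le\gamma\delta^2,\qquad\text{where }\gamma=1/400.\tag{3.5}$$

*Proof.* The number $\delta$ is halved only if $\varepsilon<\Phi(y)-\beta<20\delta^2$. This gives $\delta^2\ge\varepsilon/80$, and hence $\kappa\le\delta^4/2$.

Each iteration starts at a point where $\Phi\le\beta+96\delta^2$. For $j=0$ this is clear. Let $p'$ and $\Phi'$ belong to the next iteration. Since $\frac12|y-p'|^2\le|y-p|^2+|p-p'|^2$, we have

$$\Phi'(y)\le\Phi(y)+4\delta^2\le\beta+96(\delta/2)^2 .$$

By (3.2), each step but the last lowers $\Phi$ by at least $\delta^4$, and the last raises it by at most $\kappa$. Before a success we have $\Phi>\beta$. So an iteration has at most $C\delta^{-2}$ steps, and summation over $j$ gives the number of evaluations.

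Now suppose that $(y,g)$ is returned, and put $d=y-x$. Then $H(y)>\beta$ and $\Phi(y)\le\beta+97\delta^2$. Hence $d^TSd\le97\delta^2$ and $|Sd|\le2(d^TSd)^{1/2}\le20\delta$. The formula for $g$ in Proposition 2 gives (3.4). As $|y-p|\le3$, (3.3) follows.

We have $|d|\le2$ and

$$2(y-p)^Td=|y-p|^2+|d|^2-|p-x|^2\ge|y-p|^2-\delta .$$

Consequently, by (3.4) and the test in *j.1*,

$$\begin{aligned}R(x,S;y,g)&=H(y)-\beta+3d^TSd+4\delta(y-p)^Td-2e^Td\\&\ge\Phi(y)-\beta-18\delta^2\ \ge\ 2\delta^2 .\end{aligned}$$

Finally, replace $(y,g)$ by a pair satisfying (3.5). By (2.3), the term $H(y)$ of $R$ falls by at most $51\gamma\delta^2+\kappa$. The term $2g^T(x-y)$ changes by at most $104\gamma\delta^2$, and the quadratic term by at most $44\gamma\delta^2$. The total loss is at most $\delta^2$. □

## 4. The Number of Evaluations

The subgradients of a convex function are monotone. Support pairs need not be, but only a limited number of them can violate monotonicity pairwise. Part (b) below is independent of both $n$ and $q$. Its proof is a variance decrement argument of the kind used in correlation rounding (cf. Barak *et al.* (2011)).

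PROPOSITION 4. *Let $8\kappa\le\omega\le1$. Consider $m$ support pairs, any two of which satisfy*

$$(g-g')^T(y-y')<-\omega.\tag{4.1}$$

(a) *If their values $H(y)$ lie in an interval of length $L$, then $m\le(1+4L/\sqrt\omega)(9/\sqrt\omega)^{q-1}$.*

(b) *In any case, $m\le2^{1+256/\omega^2}$.*

*Proof.* (a) Adding the inequalities (2.3) for two of the pairs gives $\omega<2\|\ell(y)-\ell(y')\|^2+2\kappa$. So the vectors $\ell(y)$ are more than $\sqrt\omega/2$ apart.

Each of them is $H(y)\cdot(1,\dots,1)$ plus an orthogonal component of norm at most $1$. Cut the interval into pieces of length at most $\sqrt\omega/4$. Within one piece, the orthogonal components are more than $\sqrt\omega/4$ apart and lie in a unit ball of dimension $q-1$. A comparison of volumes gives the bound.

(b) Take a subfamily $I$ of even size. Let $E$ denote the average over $I$, and put $\bar y=Ey$ and $V(I)=E|y-\bar y|^2\le1$. The average of $(g-g')^T(y-y')$ over $I\times I$ equals $2E\,g^T(y-\bar y)$, and by (4.1) it is less than $-\omega/2$. Choose $\xi_i\in\partial f_i(\bar y)$. By (2.2),

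$$\frac\omega4<E\,g^T(\bar y-y)\le\operatorname{av}_iE\,\frac{f_i(\bar y)-f_i(y)}{f_i(y)}+\kappa\le\operatorname{av}_iE\,|\xi_i^T(y-\bar y)|+\kappa .$$

Hence some $\xi\in B$ has $E|\xi^T(y-\bar y)|>\omega/8$.

Split $I$ into equal halves $I_+$ and $I_-$ at a median $\mu$ of the numbers $\xi^Ty$. Their centroids satisfy

$$|\bar y_+-\bar y_-|\ge\xi^T(\bar y_+-\bar y_-)=2E|\xi^Ty-\mu|\ge E|\xi^T(y-\bar y)|>\omega/8 .$$

Since $V(I)=\frac12V(I_+)+\frac12V(I_-)+\frac14|\bar y_+-\bar y_-|^2$, one half has variance at most $V(I)-\omega^2/256$. Starting with $2^k$ pairs, we can repeat this $k$ times. So $2^k\le m$ implies $k\le256/\omega^2$. □

Let $\Gamma_\delta$ be the set of support pairs satisfying (3.3). We divide it into cells, which depend on the factors and are used only in the analysis. Put

$$D_\delta=\min\{C^q\delta^{-3(q-1)/2},\ 2^{C/\delta^6}\},\qquad r_\delta=\min\{q-1,\ 4/\delta\}.$$

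PROPOSITION 5. *For each $\delta=2^{-j}\le1$ with $\delta^2\ge\varepsilon/80$, the set $\Gamma_\delta$ has a partition into at most $(C/\delta)^nD_\delta$ cells with the following properties.*

(a) *Any two pairs in one cell satisfy* (3.5).

(b) *For every candidate and every cell, Algorithm 2 returns $\delta$ and a pair in that cell with probability at most $w_\delta=C^n\delta^{(n-r_\delta)/2}$.*

*Proof.* (a) Call two pairs *close* if they satisfy (3.5) with $\gamma/2$ in place of $\gamma$. We first bound the size of a family in $\Gamma_\delta$ in which no two pairs are close.

Put $\theta=\gamma/6$ and $\omega=2\theta^2\delta^3$, so that $\omega\ge8\kappa$. The points $P=y+g/\delta$ lie in a ball of radius $51$. Cover this ball by $(C/\delta)^n$ sets of diameter at most $\theta\delta$.

Suppose that two pairs have their points $P$ in the same set and do not satisfy (4.1). With $\Delta$ denoting differences,

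$$|\Delta y|^2=\Delta P^T\Delta y-\Delta g^T\Delta y/\delta\le\theta\delta|\Delta y|+2\theta^2\delta^2 .$$

Thus $|\Delta y|\le2\theta\delta$ and $|\Delta g|\le\delta(|\Delta P|+|\Delta y|)\le3\theta\delta^2$, so the two pairs are close. By Proposition 4 with $L=97\delta^2$, each covering set therefore accounts for at most $D_\delta$ members of the family.

Now take a maximal such family and assign each pair of $\Gamma_\delta$ to the first member close to it. This defines the cells.

(b) Fix the candidate $(x,S)$ and a pair $(y_0,g_0)$ in the cell, and put

$$p_0=y_0+\frac{g_0+2S(y_0-x)}{2\delta}.$$

If the returned pair $(y,g)$ lies in the cell, then (3.4) and (3.5) give

$$|p-p_0-Su|\le3\delta,\qquad\text{where }u=(y-y_0)/\delta\in B .$$

Let $U$ be spanned by the eigenvectors of $S$ with eigenvalue greater than $\delta$. Its dimension $r$ is at most $r_\delta$, and $p$ lies within distance $4\delta$ of the fixed affine space $p_0+U$.

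Given that this iteration is reached, $p$ is uniform in a ball of radius $\sqrt\delta$. Let $v_k$ be the volume of the unit ball of $\mathbb R^k$. The probability in question is at most

$$\frac{v_r\,\delta^{r/2}\;v_{n-r}(4\delta)^{n-r}}{v_n\,\delta^{n/2}} .$$

A product of two unit balls lies in a ball of radius $\sqrt2$, so $v_rv_{n-r}\le2^{n/2}v_n$. The bound follows. □

PROPOSITION 6. *Inequality* (1.2) *holds for every convex body $X\subset B$.*

*Proof.* Call the *outcome* of Algorithm 2 either "success" or the returned $\delta$ together with the cell of the returned pair. Give an outcome $o$ the weight $w(o)=1$ in the first case and $w(o)=w_\delta$ in the second. Since $\delta^2\ge\varepsilon/80$, the total weight satisfies

$$M\le1+C^n\sum_\delta\delta^{-n/2-r_\delta/2}D_\delta\le(C\varepsilon^{-1/4})^n\min\{(C/\varepsilon)^{q-1},\ 2^{C/\varepsilon^3}\}.$$

Consider iteration $k$ of Algorithm 1, and regard a success as removing all candidates. For $h\in\mathcal C^k$ let $\mu_h$ be the distribution of the outcome when $h$ is drawn. The actual outcome has distribution $\bar\mu$, the average of the $\mu_h$.

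If $\mu_h(o)>0$, then the outcome $o$ removes $h$, *whichever candidate produced it*. This follows from Propositions 3 and 5(a). Also $\mu_h(o)\le w(o)$ by Proposition 5(b). Thus $h$ is removed with probability at least $\sum_o\bar\mu(o)\mu_h(o)/w(o)$. Averaging over $h$ and applying the Cauchy–Schwarz inequality, we find that the expected fraction of candidates removed is at least

$$\sum_o\frac{\bar\mu(o)^2}{w(o)}\ge\frac1M .$$

So the probability that a candidate remains after $k$ iterations is at most $|\mathcal C^0|e^{-k/M}$. The expected number of iterations is therefore at most $CMn^2\ln(1/\varepsilon)$.

It remains to choose $\beta$. We maintain numbers $a\le b$ such that $a\le H^*$ and a point with $H\le b+\varepsilon$ is known, starting from $a=0$, $b=1$. Run Algorithm 1 with $\beta=(a+b)/2$. After a success replace $b$ by $\beta$, and otherwise replace $a$ by $\beta$. After $\lceil\log_2(1/\varepsilon)\rceil$ runs we have a $2\varepsilon$-solution.

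By Proposition 3, the expected number of evaluations is at most $CMn^5\varepsilon^{-1}\ln^3(1/\varepsilon)$. Replace $\varepsilon$ by $\varepsilon/2$ and stop at three times this bound. Markov's inequality gives (1.2). □

## 5. A Hard Example

In the following example the factors depend on $m$ hidden directions. This dependence cancels in the product except on a small set, which contains all $\varepsilon$-solutions. We need $m=1$ here and $m=q-1$ in Section 6.

EXAMPLE 1. Let $1\le m\le\min\{n,q-1\}$, and let $X$ contain a ball of radius $\rho$. Move the origin to its center, so that $\rho B\subset X\subset2B$. Put $\lambda=1/(20m)$ and

$$u(t)=\begin{cases}1+\lambda(t+3),&t\ge-3,\\ e^{\lambda(t+3)},&t<-3.\end{cases}$$

Both $u$ and $-\ln u$ are convex, and $(-\ln u)''\ge\lambda^2/2$ on $[-2,2]$.

Fix a smooth radial function $\chi:\mathbb R^{m+1}\to[0,1]$ with support in the open unit ball and $\chi(0)=1$. Choose $a=a(m)>0$ so that $a\chi$ and the norms of its gradient and Hessian are at most $\lambda^2/2$. For $0<s\le\rho/2$, $t\in\mathbb R^m$ and $d\in\mathbb R$ define

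$$\psi(t,d)=-\sum_{i=1}^m\ln u(t_i)+\lambda^2d^2-as^2\chi\Big(\frac{t-\rho e_1}{s},\frac ds\Big),$$

where $e_1$ is the first unit vector. Near the support of the last term, the other terms have Hessian at least $(\lambda^2/2)I$. So $\psi$ is convex. It is even in $d$, and hence nondecreasing in $d\ge0$.

Let $V$ be an $m\times n$ matrix with orthonormal rows $v_1^T,\dots,v_m^T$, and let $d(x)=\max\{|x|-\rho,0\}$. The functions

$$f_i(x)=u(v_i^Tx)\quad(i\le m),\qquad f_{m+1}(x)=\exp\big(\tfrac13+\psi(Vx,d(x))\big)$$

are convex on $\mathbb R^n$, and the first $m$ are affine on $X$.

For $x\in2B$ and $i\le m$ we have $1\le f_i(x)\le1+5\lambda$ and $|\nabla f_i(x)|=\lambda$. At the corresponding points $(Vx,d(x))$,

$$-\tfrac14-\lambda^2\le\psi\le4\lambda^2,\qquad|\nabla\psi|\le\lambda\sqrt m+5\lambda^2<\tfrac1{10}.$$

So all these functions are admissible factors. Take $k=\lfloor q/(m+1)\rfloor$ copies of each, and let the remaining factors equal $1$. Then

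$$H(x)=\frac kq\Big[\frac13+\lambda^2d(x)^2-as^2\chi\Big(\frac{Vx-\rho e_1}s,\frac{d(x)}s\Big)\Big].$$

Outside the closed set

$$K_V=\{x:|Vx-\rho e_1|\le s,\ |x|\le\rho+s\},$$

the product agrees with the product $F_0$ obtained for $a=0$, which does not depend on $V$.

We have $k/q\ge1/(2m+2)$. Choose $s=2\sqrt{(m+1)\varepsilon/a}$, which is at most $\rho/2$ when $\varepsilon$ is small in terms of $m$ and $\rho$. Then $H(\rho v_1)$ lies at least $2\varepsilon$ below every value of $H$ outside $K_V$. So all $\varepsilon$-solutions belong to $K_V$.

Note that one subgradient of $f_1$ would reveal the optimal solution $\rho v_1$.

PROPOSITION 7. *Inequalities* (1.1) *and* (1.3) *hold. The lower bound remains true if $F$ may be evaluated anywhere in $\mathbb R^n$, together with all derivatives that exist there.*

*Proof.* In Example 1 choose $V$ uniformly at random, and put $\pi=\sup_x\Pr(x\in K_V)$. Fix the random choices of a method that uses at most $T$ evaluations, and run it on $F_0$. This determines at most $T+1$ points, including the output. If none lies in $K_V$, the method behaves identically on the problem given by $V$, and fails. Averaging over its random choices gives

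$$(T+1)\pi\ge2/3.\tag{5.1}$$

Take $X=B$, $\rho=1$ and $m=1$, so that $s\le C\sqrt\varepsilon$. If $x\in K_V$, then

$$|x-v_1|^2\le(1+s)^2+1-2(1-s)\le5s .$$

A ball of radius $t$ contains at most the fraction $(Ct)^{n-1}$ of the unit sphere. Hence $\pi\le(C\varepsilon^{1/4})^{n-1}$, and (1.1) follows from (5.1).

Under the condition in (1.3) we have $n\ge\ln(1/\varepsilon)$, so $\varepsilon^{1/(4n)}\ge e^{-1/4}$. Moreover, the last two factors in (1.2) are then at most $C^n$. Taking $n$-th roots in (1.1) and (1.2) gives (1.3). □

## 6. Fixed Dimension and General Feasible Sets

Example 1 does not need a curved feasible set. It applies to polytopes as well, and in fixed dimension its exponent grows with the number of factors.

PROPOSITION 8. *Fix a convex body $X\subset B$ and $2\le q\le n+1$. There are positive constants $c_1,C_1$, depending on $X$ and $q$, such that for all sufficiently small $\varepsilon$*

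$$c_1\,\varepsilon^{-(n+q-3)/4}\le N(X,q,\varepsilon)\le C_1\,\varepsilon^{-n/4-q}\ln^3(1/\varepsilon).$$

*The lower bound holds even if all factors but one are affine on $X$.*

*Proof.* The upper bound is (1.2). For the lower bound take $m=q-1$ in Example 1. A point $x$ can belong to $K_V$ only if $\rho-s\le|x|\le\rho+s$.

The vector $Vx$ is distributed as the first $m$ coordinates of a uniform point $z$ on the sphere of radius $|x|$. Membership in $K_V$ requires $z_1\ge\rho-s$ and $|z_i|\le s$ for $2\le i\le m$. The first condition forces $|z_i|\le2\sqrt{\rho s}$ for $i>m$. For small $s$, this part of the sphere is a graph of slope at most $1$ over the coordinates $z_2,\dots,z_n$. Therefore

$$\pi=O\big(s^{m-1}s^{(n-m)/2}\big)=O\big(\varepsilon^{(n+q-3)/4}\big),$$

and (5.1) completes the proof. □

We have not determined the exact exponent for fixed $n$ and $q$: the two exponents in Proposition 8 differ by $3(q+1)/4$, independently of $n$. We also do not know whether a deterministic method can attain (1.2).
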